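# Universal Gains for High-Order Matrix Control Barrier Functions: Affine Constraints on Integrator Chains via Operator Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order matrix control barrier functions (HOMCBFs) may be built from arbitrary smooth class-$\mathcal K$ gains, provided that a feasibility condition is verified for the constraint at hand. We determine for which gains this verification can be dropped, for integrator chains under strictly feasible affine matrix constraints with compact feasible sets. At order $r\ge2$, one last gain serves all such constraints, of all sizes, if and only if the first $r-2$ gains are linear and the next is operator monotone on $[0,\infty)$. We also find the least slope of the last gain. Optimal decay shifts this classification by exactly one order, and no other terminal condition does better. At order two, a first gain that is not operator monotone forces the worst-case slope of a linear last gain to grow at least linearly with the norm of the constraint on its feasible set. This rate is sharp for $\tanh$, although a constant slope suffices for polytopes. Operator monotonicity is also necessary for the matrix double integrator under an input bound, when all matrix sizes are allowed.

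## I. Introduction

Matrix control barrier functions keep a state-dependent matrix positive semidefinite without differentiating its eigenvalues [1]. Gessow, Ong, Ames, and Lopez [2] extended them to high relative degree, following the scalar recursion of [3]. Each level of their recursion applies a class-$\mathcal K$ function, or *gain*, to the spectrum of a matrix. Using optimal decay [4], they proved safety under a matrix relative degree condition on the boundary of the safe set.

That condition must be checked at a continuum of states, and checked again whenever the constraint changes. A natural improvement would supply gains for which it always holds. The most favorable setting is a chain of integrators with unbounded inputs under a linear matrix inequality. Any gains that fail there also fail for every larger class of problems.

Existing results do not settle this case. Compatibility of several scalar barriers is established for box constraints in [5], and exact feasibility tests and least final gains for affine scalar constraints are given in [6]. Both use linear gains, as do the high-order matrix barriers of [7]. The matrix decay multiplier of [8] makes the first-order barrier inequality complete at the boundary. None of these works has to differentiate a nonlinear spectral gain. The recursion of [2] does, and the derivative of an increasing spectral function need not preserve the semidefinite order.

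In this work we classify the gains that need no verification on strictly feasible affine constraints with compact feasible sets. At order $r\geq2$, a suitable last gain exists exactly when $\alpha_1,\dots,\alpha_{r-2}$ are linear and $\alpha_{r-1}$ is operator monotone (Theorems 1 and 2). The same list of gains results at order $r+1$ whether one asks for matrix relative degree, for an optimal-decay barrier, or only for control invariance. At order two we then prove a sharp lower bound on the tuning that other gains require (Theorem 3) and treat bounded inputs (Theorem 4). These results do not contradict the theorems of [2]. They show how far the hypotheses of those theorems can be removed.

## II. Preliminaries

### A. Notation

We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $\langle A,B\rangle=\operatorname{tr}AB$, $\|\cdot\|$ for the spectral norm, $\oplus$ for the direct sum, and $\circ$ for the entrywise product.

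A *gain* is a smooth, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. Applied spectrally, it is a smooth map on $\mathbb S^p$ [9], whose derivative at $X$ is denoted $D\alpha(X)$. The words *linear* and *operator monotone* always refer to the restriction to $[0,\infty)$. This restriction determines all derivatives of the spectral map at every $X\succeq0$. The letter $C$ denotes a positive constant that may change between lines.

### B. High-Order Matrix CBFs

Consider the integrator chain
$$q^{(r)}=u,\qquad q,u\in\mathbb R^n,\qquad x=(q,\dot q,\dots,q^{(r-1)}),\tag{1}$$
with the affine constraint $H(q)=H_0+\sum_jq_jH_j\succeq0$ in $\mathbb S^p$. Let $\mathcal S=\{q\mid H(q)\succeq0\}$ and $\mathcal L=\operatorname{span}\{H_1,\dots,H_n\}$. Differentiating along (1), define
$$\Psi_1=H,\qquad \Psi_{i+1}=\dot\Psi_i+\alpha_i(\Psi_i),\qquad \mathcal C=\{x\mid\Psi_1,\dots,\Psi_r\succeq0\}.$$
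By induction,
$$\Psi_{i+1}=H^{(i)}+F_i(H,\dot H,\dots,H^{(i-1)}),\tag{2}$$
where $F_i$ is smooth, depends only on the gains, and respects direct sums. All time derivatives of $H$ lie in $\mathcal L$, and $u$ first appears in $\Psi_{r+1}$. The set $\mathcal C$ is *control invariant* if from each of its points some locally integrable input keeps the state in $\mathcal C$ for all $t\ge0$.

**Definition 1** (cf. [2]). For system (1), the constraint $H$

- is a *HOMCBF* with gains $\alpha_1,\dots,\alpha_r$ if each $x\in\mathcal C$ admits $u$ with $\Psi_{r+1}\succ0$;
- is an *optimal-decay HOMCBF* (OD-HOMCBF) if, for some $\alpha_r$, each $x\in\mathcal C$ admits $u$ and $\omega\ge0$ with $\dot\Psi_r+\omega\alpha_r(\Psi_r)\succ0$;
- has *matrix relative degree $r$ at $x$* if some $W\in\mathcal L$ is positive definite on the minimum eigenspace of $\Psi_r(x)$.

We use two results from [2]. If $H$ has matrix relative degree $r$ near every $x\in\mathcal C$ with $\lambda_{\min}(\Psi_r(x))=0$, then $H$ is an OD-HOMCBF [2, Thm. 4]. For an OD-HOMCBF, some feedback that is continuous near $\mathcal C$ prevents closed-loop solutions from leaving $\mathcal C$ [2, Thm. 3].

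We also use the theorem of alternatives, which follows by separation. For $M\in\mathbb S^p$,
$$\exists W\in\mathcal L:\ M+W\succ0\iff\langle Z,M\rangle>0\ \text{ for all nonzero }Z\succeq0,\ Z\perp\mathcal L.\tag{3}$$

### C. Operator Monotone Gains

A gain is *operator monotone* if $0\preceq X\preceq Y$ implies $\alpha(X)\preceq\alpha(Y)$ in every size. Its *Loewner matrix* $\Lambda$ at nodes $\lambda_1,\dots,\lambda_p\ge0$ has entries $(\alpha(\lambda_i)-\alpha(\lambda_j))/(\lambda_i-\lambda_j)$, read as $\alpha'(\lambda_i)$ at equal nodes. By Löwner's theorem, $\alpha$ is operator monotone if and only if all its Loewner matrices are positive semidefinite. Such a gain is concave on $[0,\infty)$ [10, Ch. V].

For $X=\operatorname{diag}(\lambda_i)$, the Daleckii–Krein formula $D\alpha(X)[W]=\Lambda\circ W$ [10, Ch. V] gives
$$z^\top D\alpha(X)[ww^\top]z=(z\circ w)^\top\Lambda(z\circ w).\tag{4}$$
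We say that $\alpha$ satisfies $\mathrm{CP}_p$ if its $p\times p$ Loewner matrices are conditionally positive, that is, $\xi^\top\Lambda\xi\ge0$ whenever $\sum_i\xi_i=0$. By (4) and rank-one decomposition of $P$, this is equivalent to
$$z^\top D\alpha(X)[P]z\ge0\quad\text{for all }X,P\succeq0\text{ in }\mathbb S^p\text{ and }z\in\ker P.\tag{5}$$

The next lemma is known in substance; see Uchiyama [11] and Hiai and Sano [12, Cor. 2.7]. We include a proof of the form we need.

**Lemma 1.** *Let a gain $\alpha$ satisfy $\mathrm{CP}_p$ for all $p$. Then $\alpha'$ is convex on $[0,\infty)$, and exactly one of the following holds.*

*(a) For some $\delta>0$ and all large $s$, we have $\alpha'(s)\ge\delta s$ and $\alpha''(s)>0$.*

*(b) The derivative $\alpha'$ is nonincreasing on $[0,\infty)$, $\alpha$ is operator monotone, and $D\alpha(X)[P]\succeq\alpha'(\infty)P$ for all $X,P\succeq0$.*

*Proof.* At the nodes $s,s+h$, the vector $\xi=(1,-1)$ gives $\xi^\top\Lambda\xi=\alpha'''(s)h^2/6+o(h^2)$. Hence $\alpha'''\ge0$, and (a) holds if $\alpha''$ is positive somewhere on $[0,\infty)$.

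Otherwise $\alpha'$ decreases to some $b\ge0$. Given nodes and any $\xi$, append a node $\lambda_0$ with coefficient $-\sum_i\xi_i$ and let $\lambda_0\to\infty$. The new entries of the Loewner matrix tend to $b$, so $\xi^\top\Lambda\xi\ge b(\sum_i\xi_i)^2$. Löwner's theorem and (4) give (b). ∎

In particular, every operator monotone gain satisfies (b).

## III. Universal Gains

We now formalize what it means for gains to need no verification.

**Definition 2.** An affine constraint $H$ is *admissible* if $\mathcal S$ is compact and $H(q^*)\succ0$ for some $q^*$.

Admissible constraints are well-posed in the sense of [2], since the direction $q^*-q$ is strictly inward on $\ker H(q)$.

**Definition 3.** Let $m\ge2$. Gains $\alpha_1,\dots,\alpha_m$ have property (U$i$) if the corresponding statement holds for every admissible $H$, for all $n$ and $p$.

- **(U1)** At order $r=m$, $H$ is a HOMCBF with these gains.
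- **(U2)** At order $r=m+1$, $H$ has matrix relative degree $r$ near every $x\in\mathcal C$ with $\lambda_{\min}(\Psi_r(x))=0$.
- **(U3)** At order $r=m+1$, $H$ is an OD-HOMCBF.
- **(U4)** At order $r=m+1$, $\mathcal C$ is control invariant.

**Lemma 2.** (U1) $\Rightarrow$ (U2) $\Rightarrow$ (U3) $\Rightarrow$ (U4).

*Proof.* Let $r=m+1$, and let $x\in\mathcal C$ have $\lambda_{\min}(\Psi_r(x))=0$. Applying (U1) with $q^{(m)}$ as the input gives $W\in\mathcal L$ with $\Psi_r(x)+W\succ0$. For $x'$ near $x$ we then have $\Psi_r(x')+W\succ\lambda_{\min}(\Psi_r(x'))I$. Restricting to the minimum eigenspace proves (U2). The second implication is [2, Thm. 4].

For the third, compactness of $\mathcal S$ excludes $\sum_jv_jH_j\succeq0$ with $v\ne0$. Thus $\lambda_{\min}(\sum_jv_jH_j)\le-\gamma|v|$ for some $\gamma>0$. By (2), the derivatives $\dot q,\ddot q,\dots,q^{(r-1)}$ are successively bounded on $\mathcal C$. Hence $\mathcal C$ is compact, and the solutions provided by [2, Thm. 3] exist for all $t\ge0$. ∎

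**Theorem 1.** *Let $m\geq 2$, let $\alpha_1,\dots,\alpha_{m-2}$ be linear, and let $\alpha=\alpha_{m-1}$ be operator monotone. Put*
$$\kappa=\alpha'(0)-\alpha'(\infty).$$
*If the gain $\alpha_m$ satisfies $\alpha_m(s)\ge\kappa s$ for all $s\ge0$, then (U1)–(U4) hold.*

*Proof.* By Lemma 2 it suffices to prove (U1). Fix $x\in\mathcal C$, any $u$, and a nonzero $Z\succeq0$ orthogonal to $\mathcal L$. Then $\langle Z,H(q)\rangle=\langle Z,H(q^*)\rangle>0$.

Put $X=\Psi_{m-1}$ and $P=\Psi_m=\dot X+\alpha(X)$. The earlier gains are linear, so $X$ is a positive multiple of $H$ plus an element of $\mathcal L$, and $\dot X,\ddot X\in\mathcal L$. In particular $\langle Z,X\rangle>0$. Since $X$ and $\alpha(X)$ have the same kernel,
$$\langle Z,P\rangle=\langle Z,\alpha(X)\rangle>0.\tag{6}$$
Substituting $\dot X=P-\alpha(X)$ in $\dot P=\ddot X+D\alpha(X)[\dot X]$ gives
$$\langle Z,\Psi_{m+1}\rangle=\big\langle Z,\ D\alpha(X)[P]-(\alpha\alpha')(X)+\alpha_m(P)\big\rangle.\tag{7}$$

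If $\alpha$ is linear, the right side equals $\langle Z,\alpha_m(P)\rangle$, which is positive by (6). Otherwise $\alpha'(s)<\alpha'(0)$ for all $s>0$, because $\alpha'$ is convex and nonincreasing. Lemma 1(b) and (6) then give
$$\langle Z,\Psi_{m+1}\rangle\ge\big\langle Z,\ (\alpha'(0)I-\alpha'(X))\,\alpha(X)\big\rangle>0.$$
The conclusion follows from (3). ∎

**Remark 1.** If $H$ is diagonal, so that $\mathcal S$ is a polytope, then $D\alpha(X)[P]=\alpha'(X)P$. Identities (6) and (7) then allow *any* $\alpha_{m-1}=\alpha$ with bounded derivative, together with $\alpha_m(s)=cs$ for any $c>\sup\alpha'-\inf\alpha'$. Operator monotonicity might therefore look like an artifact of the proof. The next section shows that it is necessary.

## IV. Necessity of Operator Monotonicity

We start from the weakest property, (U4). Direct sums make the set of possible counterexamples convex, so separation reduces (U4) to one differential inequality, in the spirit of the S-procedure. We then determine what that inequality says about the gains.

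### A. From Invariance to a Differential Inequality

The *$k$-stage cascade* on $(\mathbb S^p)^k$ is
$$\dot X_i=X_{i+1}-\alpha_i(X_i),\quad i=1,\dots,k,\qquad X_{k+1}=0.\tag{8}$$
All derivatives below are taken along (8) at $t=0$. They are thus functions of the initial values $X_1,\dots,X_k$. The derivative $X_i^{(j)}$ equals $X_{i+j}$ plus a function of $X_i,\dots,X_{i+j-1}$ whenever $i+j\le k+1$. Repeated differentiation also shows that, for $l\le k$,
$$\dot X_1=\dots=\dot X_{l-1}=0\ \Longrightarrow\ X_1^{(j)}=0\ \ (1\le j<l),\quad X_1^{(l)}=\dot X_l.\tag{9}$$

**Definition 4.** Real numbers $a_1,\dots,a_{k-1}$ form a *weak certificate* for $(\alpha_1,\dots,\alpha_k)$ if
$$E:=X_1^{(k)}+\sum_{j=1}^{k-1}a_jX_1^{(j)}$$
satisfies $z^\top Ez\le0$ for all $p$, all $X_1,\dots,X_k\succeq0$, and all $z\in\ker X_k$. The certificate is *strong* if this holds for all $z\in\mathbb R^p$.

**Lemma 3.** *If (U4) holds, then $(\alpha_1,\dots,\alpha_m)$ has a strong certificate or $(\alpha_1,\dots,\alpha_m,\mathrm{id})$ has a weak certificate.*

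*Proof.* Let $r=m+1$ and $\alpha_r=\mathrm{id}$, and write $G_j=X_1^{(j)}$ for the $r$-stage cascade. Let $K\subseteq\mathbb R^r$ consist of the vectors
$$\big(\langle Z,G_1\rangle,\dots,\langle Z,G_r\rangle\big),$$
over all sizes and all $X_1\succ0$ and $X_2,\dots,X_r,Z\succeq0$ with $ZX_r=0$. Scaling $Z$ and taking direct sums shows that $K$ is a convex cone.

We claim that the last coordinate vector $e_r$ is not in $K$. Suppose it is. With $n=r-1$, define the admissible constraint
$$H(q)=\Big(X_1+\sum_{j=1}^{r-1}q_jG_j\Big)\oplus\bigoplus_{j=1}^{r-1}\operatorname{diag}(1+\varepsilon q_j,\,1-\varepsilon q_j).$$
Consider the state $x$ with $q=0$ and $q^{(j)}=e_j$ for $1\le j<r$. By (2), the first block of $\Psi_i(x)$ is $X_i$ for $i\le r$. As $\varepsilon\to0$, the other diagonal entries tend to $\alpha_{i-1}(\cdots\alpha_1(1))>0$. Hence $x\in\mathcal C$ for small $\varepsilon>0$.

The matrix $Z\oplus0$ is orthogonal to $\mathcal L$. Therefore $g=\langle Z\oplus0,\Psi_r\rangle$ does not depend on $q^{(r-1)}$, and it is continuously differentiable along every trajectory. Since $X_{r+1}=0$, the first block of $F_r$ at $x$ is $-G_r$. For every input we obtain
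$$g(x)=0,\qquad \dot g(x)=-\langle Z,G_r\rangle-\langle Z,X_r\rangle=-1.$$
Every trajectory from $x$ thus leaves $\mathcal C$, contradicting (U4). This proves the claim.

Separating $e_r$ from $K$ gives $a\ne0$ with $a^\top y\le0\le a_r$ for all $y\in K$. By continuity the inequality extends to $X_1\succeq0$. If $a_r>0$, dividing by $a_r$ and taking $Z=zz^\top$ gives the weak certificate.

If $a_r=0$, take $X_r=0$. Then $\sum_{j\le m}a_jX_1^{(j)}\preceq0$ for the $m$-stage cascade. Let $l$ be the largest index with $a_l\ne0$. Take scalars $X_1=1$ and $X_{i+1}=\alpha_i(X_i)$ for $i<l$. By (9),
$$a_l\big(X_{l+1}-\alpha_l(X_l)\big)\le0.$$
If $l<m$, the bracket takes both signs as $X_{l+1}$ ranges over $[0,\infty)$, which is impossible. So $l=m$, the bracket is negative, and $a_m>0$. Dividing by $a_m$ gives the strong certificate. ∎

### B. Gains That Admit a Certificate

**Lemma 4.** *Let $k\ge2$. If $(\alpha_1,\dots,\alpha_k)$ has a weak certificate, then $\alpha_1,\dots,\alpha_{k-2}$ are linear and $\alpha_{k-1}$ is operator monotone.*

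*Proof.* **Step 1: conditional positivity.** From (8),
$$X_1^{(j)}=X_{j+1}-\sum_{i\le j}\frac{d^{\,j-i}}{dt^{\,j-i}}\alpha_i(X_i).$$
Collecting the terms that contain $X_k$ gives
$$E=-\alpha_k(X_k)+a_{k-1}X_k-\sum_{i<k}D\alpha_i(X_i)[X_k]+E_0(X_1,\dots,X_{k-1}).$$
Fix $i<k$, matrices $X,P\succeq0$, and $z\in\ker P$. Set $X_i=X$, $X_k=\tau P$, and all other matrices to zero. Since $D\alpha_l(0)[P]=\alpha_l'(0)P$, the certificate gives $\tau z^\top D\alpha_i(X)[P]z\ge z^\top E_0z$. Letting $\tau\to\infty$ proves (5). Thus Lemma 1 applies to each of $\alpha_1,\dots,\alpha_{k-1}$.

From now on the $X_i=x_i$ are nonnegative scalars and $x_k=0$, so that $E\le0$. If $k=2$, then $E=\alpha_1(x_1)(\alpha_1'(x_1)-a_1)$. Hence $\alpha_1'$ is bounded and Lemma 1 completes the proof. Assume $k\ge3$.

**Step 2: an expansion of $E$.** Write
$$\beta=\alpha_{k-1},\quad \alpha=\alpha_{k-2},\quad s=x_{k-1},\quad \sigma=x_{k-2},\quad v=s-\alpha(\sigma),$$
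and let $A_l=\alpha_l'(x_l)$ and $A=\sum_{l\le k-2}A_l$. We claim that
$$E=\beta(s)\big(\beta'(s)+A-a_{k-1}\big)-\alpha''(\sigma)v^2+\Gamma v+\Theta,\tag{10}$$
where
$$\Gamma=\sum_{l\le l'\le k-2}A_lA_{l'}-a_{k-1}A+a_{k-2}-\sum_{l\le k-3}(k-l)\,\alpha_l''(x_l)\,\dot x_l.\tag{11}$$
Here $\Theta$ is the value that $E$ takes when $\sigma$ is held constant in time. Neither $\Gamma$ nor $\Theta$ depends on $s$.

To verify this, first compute
$$\dot\sigma=v,\qquad \ddot\sigma=-\beta-A_{k-2}v,\qquad \sigma^{(3)}=\beta\beta'-\alpha''v^2-A_{k-2}\ddot\sigma.$$
For $l\le k-3$ put $d=k-l\ge3$. The derivatives of $x_l$ up to order $d-2$ involve no derivative of $\sigma$. Writing $\equiv$ for equality up to terms of that kind, the chain rule gives
$$\begin{aligned}
x_l^{(d-1)}&\equiv x_{l+1}^{(d-2)},\\
x_l^{(d)}&\equiv x_{l+1}^{(d-1)}-A_lx_l^{(d-1)},\\
x_l^{(d+1)}&\equiv x_{l+1}^{(d)}-A_lx_l^{(d)}-d\,\alpha_l''(x_l)\,\dot x_l\,x_l^{(d-1)}.
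\end{aligned}$$
The first two relations yield $x_l^{(d-1)}\equiv v$ and $x_l^{(d)}\equiv-\beta-(A_l+\dots+A_{k-2})v$. Summing the third over $l$ then gives (10).

We also need the bound
$$x_1=\dots=x_{k-3}=0\ \Longrightarrow\ |\Theta|\le C(1+\sigma^3).\tag{12}$$
For $k=3$ we have $\Theta=0$. For $k>3$, hold $\sigma$ constant and put $e=k-2-l\geq1$. Then $x_l^{(j)}$ vanishes for $j<e$, and otherwise is a polynomial in $\sigma$ of degree at most $\max(1,j-e)$.

This follows by induction on $j$ from $x_l^{(j)}=x_{l+1}^{(j-1)}-(\alpha_l(x_l))^{(j-1)}$. A nonzero factor $x_l^{(i)}$ has degree at most $i-e+1$, so a product of such factors with total order $j-1$ has degree at most $j-e$. Taking $l=1$ and $j\le k$ proves (12).

**Step 3: $\alpha_{k-1}$ is operator monotone.** With $x_1=\dots=x_{k-2}=0$, (10) gives $\beta(s)(\beta'(s)-C)\le C(1+s^2)$. In case (a) of Lemma 1 the left side grows at least cubically, so case (b) holds. In particular $\beta(s)\le Cs$. The first term of (10) is therefore at least $-Cs$, with $C$ independent of all $x_i$.

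**Step 4: $\alpha_{k-2}$ is linear.** Letting $s\to\infty$ in (10) gives $\alpha''(\sigma)\ge0$ for all $\sigma\ge0$. In case (b) of Lemma 1, this makes $\alpha$ linear.

Suppose case (a) holds. Take $x_1=\dots=x_{k-3}=0$ and $\sigma$ large. The first term of (10) is then nonnegative, and
$$\Gamma=\alpha'(\sigma)^2+O(\alpha'(\sigma)+\sigma)\ge\tfrac12\alpha'(\sigma)^2.$$
Choose $s$ so that $v=\alpha'(\sigma)^2/(4\alpha''(\sigma))$. By (10) and (12),
$$\frac{\alpha'(\sigma)^4}{16\,\alpha''(\sigma)}\le C\sigma^3.$$
Thus $\alpha''/(\alpha')^4\ge1/(C\sigma^3)$ for large $\sigma$. Integrating over $[\sigma,\infty)$ gives $\alpha'(\sigma)\le C\sigma^{2/3}$, contradicting (a).

**Step 5: the earlier gains are linear.** Now $\alpha''=0$. Dividing (10) by $s$ and letting $s\to\infty$ gives $\Gamma\le C$, uniformly in $x_1,\dots,x_{k-2}$.

Let $l\le k-3$, suppose that $\alpha_{l+1},\dots,\alpha_{k-2}$ are linear, and set $x_1=\dots=x_{l-1}=0$. By (11),
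$$\alpha_l'(x_l)^2-(k-l)\,\alpha_l''(x_l)\big(x_{l+1}-\alpha_l(x_l)\big)\le C\big(1+x_l+\alpha_l'(x_l)\big).$$
Letting $x_{l+1}\to\infty$ gives $\alpha_l''\ge0$. Taking $x_{l+1}=\alpha_l(x_l)$ gives $\alpha_l'(x_l)\le C(1+\sqrt{x_l})$, which excludes case (a) of Lemma 1. Hence $\alpha_l$ is both convex and concave on $[0,\infty)$. Downward induction on $l$ completes the proof. ∎

### C. The Classification

**Theorem 2.** *Let $m\ge2$, let $\alpha_1,\dots,\alpha_{m-1}$ be gains, and fix any one of (U1)–(U4). Some gain $\alpha_m$ yields that property if and only if*
$$\alpha_1,\dots,\alpha_{m-2}\text{ are linear and }\alpha_{m-1}\text{ is operator monotone}.$$
*In that case put $\kappa=\alpha_{m-1}'(0)-\alpha_{m-1}'(\infty)$. All four properties hold if $\alpha_m(s)\ge\kappa s$ on $[0,\infty)$, and all four fail if $\liminf_{s\to\infty}\alpha_m(s)/s<\kappa$.*

*Proof.* Sufficiency is Theorem 1. For necessity, Lemma 2 lets us assume (U4), so Lemma 3 applies.

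If $(\alpha_1,\dots,\alpha_m,\mathrm{id})$ has a weak certificate, Lemma 4 with $k=m+1$ shows that $\alpha_1,\dots,\alpha_{m-1}$ are all linear. Then $\kappa=0$ and nothing remains to be proved.

Otherwise $(\alpha_1,\dots,\alpha_m)$ has a strong certificate, and Lemma 4 with $k=m$ gives the stated structure. Write $\alpha_i(s)=c_is$ for $i\le m-2$, and let $\alpha=\alpha_{m-1}$. Take scalars $x_{m-1}=\sigma>0$ and $x_m=s\ge0$, and choose the earlier $x_i$ so that $\dot x_i=0$. By (9), the derivatives of $x_1$ of orders $1,\dots,m-2$ vanish, and $x_1^{(m-1)}=s-\alpha(\sigma)$. One more differentiation gives
$$x_1^{(m)}=-\alpha_m(s)-\Big(\alpha'(\sigma)+\sum_ic_i\Big)\big(s-\alpha(\sigma)\big).$$
With $\bar a=a_{m-1}-\sum_ic_i$, the certificate reads
$$\alpha_m(s)\ge\big(\bar a-\alpha'(\sigma)\big)\big(s-\alpha(\sigma)\big).$$
Setting $s=0$ gives $\bar a\ge\alpha'(\sigma)$ for all $\sigma>0$, so $\bar a\ge\alpha'(0)$. Dividing by $s$, letting $s\to\infty$, and then letting $\sigma\to\infty$ gives $\liminf_{s\to\infty}\alpha_m(s)/s\ge\kappa$. ∎

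Among linear last gains $cs$ with $c>0$, the exact condition is thus $c\ge\kappa$. The gains $s/(1+s)$, $\log(1+s)$, and $\sqrt{1+s}-1$, extended smoothly from $[0,\infty)$, are allowed in position $m-1$. The gains $\tanh s$, $\arctan s$, and $s+s^3$ are excluded from every position before $m$. So is any nonlinear gain that is linear near the origin.

Property (U4) does not refer to a barrier inequality. Consequently no relaxation of the terminal inequality, including the matrix multiplier of [8], can enlarge this list while certifying the same set $\mathcal C$.

## V. The Cost of Other Gains

### A. Growth of the Last Gain

Theorem 2 concerns gains chosen before the constraint. A designer could instead keep a preferred gain and retune the last one using a bound on $H$. At order two, let $c^*(R)$ be the infimum of the $c>0$ for which the gains $(\alpha,\,c\cdot\mathrm{id})$ make a HOMCBF of every admissible $H$ with $H\preceq RI$ on $\mathcal S$.

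**Theorem 3.** *Let $\alpha$ be a gain.*

1. *If $\alpha$ is operator monotone, then $c^*(R)\le\alpha'(0)-\alpha'(\infty)$ for all $R>0$.*
2. *Otherwise $c^*(R)\ge\delta R$ for some $\delta>0$ and all large $R$. This is witnessed by constraints with $n=1$ whose size $p$ depends only on $\alpha$.*
3. *If $\alpha'(0)>0$ and $\alpha'(s)=\int e^{i\tau s}\varphi(\tau)\,d\tau$ with $\int(1+\tau^2)|\varphi(\tau)|\,d\tau<\infty$, then $c^*(R)\le C(1+R)$.*

*Proof.* Part 1 follows from Theorem 1.

For part 2, suppose first that some $\mathrm{CP}_p$ fails. By (4) and continuity, there are $X\succ0$ and orthonormal $z,w$ with $z^\top D\alpha(X)[ww^\top]z=-\eta<0$. For $\rho=R-\|X\|\ge1$, let
$$H(q)=(X+q\,ww^\top)\oplus(1-q/\rho).\tag{13}$$
Then $\mathcal S\subseteq[-\|X\|,\rho]$, and $H\preceq RI$ on $\mathcal S$. The state $q=0$, $\dot q=\alpha(1)\rho$ lies in $\mathcal C$. At this state, for every input, the quadratic form of $\Psi_3$ at $(z,0)$ equals
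$$-\eta\,\alpha(1)\rho+c\,z^\top\alpha(X)z.$$
Its positivity forces $c\ge\delta R$ for large $R$.

If instead $\mathrm{CP}_p$ holds for all $p$, then $\alpha$ is in case (a) of Lemma 1. Take $H=\operatorname{diag}(q,R-q)$ and the state $q=R$, $\dot q=-\alpha(R)$, which lies in $\mathcal C$. There $\operatorname{tr}\Psi_3=\alpha(R)(c+\alpha'(0)-\alpha'(R))$. Hence $c>\alpha'(R)-\alpha'(0)$, which again grows at least linearly.

For part 3, let $M=\sup\alpha'<\infty$. Fix $x\in\mathcal C$ and a nonzero $Z\succeq0$ orthogonal to $\mathcal L$. Put $X=H(q)$ and $P=\Psi_2$. Identities (6) and (7) hold, since their derivation did not use operator monotonicity. We have
$$0\preceq P\preceq\dot H+MX=M\,H(q+\dot q/M).$$
Thus $q+\dot q/M\in\mathcal S$, and so $P\preceq MRI$.

For $s\ge0$, we have $|e^{i\tau s}-1|^2\le\min(4,\tau^2s^2)\le C(1+\tau^2)\alpha(s)$. Together with (6), this gives the Frobenius norm bound
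$$\|P^{1/2}e^{i\tau X}Z^{1/2}\|_F^2\le2\langle Z,P\rangle+2MR\,\|(e^{i\tau X}-I)Z^{1/2}\|_F^2\le C(1+R)(1+\tau^2)\langle Z,P\rangle.$$
Each entry of a Loewner matrix is an average of $\alpha'$ over a segment, so
$$D\alpha(X)[P]=\int\!\!\int_0^1e^{i\theta\tau X}Pe^{i(1-\theta)\tau X}\,d\theta\,\varphi(\tau)\,d\tau.$$
The Cauchy–Schwarz inequality now gives $|\langle Z,D\alpha(X)[P]\rangle|\le C(1+R)\langle Z,P\rangle$, with $C$ depending only on $\alpha$. By (6), (7), and (3), any $c>M+C(1+R)$ suffices. ∎

The required slope is therefore either bounded or at least linear in $R$. Both $\tanh$ and $\arctan$ satisfy the hypothesis of part 3, and both violate $\mathrm{CP}_2$ (see Section VI). For them $c^*(R)$ is of exact order $R$. Their worst-case tuning is set by the largest eigenvalue of $H$, although safety concerns only the smallest.

### B. Bounded Inputs

The preceding obstructions use directions $Z$ on which the input has no effect. Under an input bound, operator monotonicity is needed even when every entry of the matrix is actuated.

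**Theorem 4.** *Consider $\ddot X=U$ in $\mathbb S^p$ with $\|U\|\le\bar u<\infty$, and a gain $\alpha$. The set*
$$\mathcal C=\{(X,\dot X)\mid X\succeq0,\ \dot X+\alpha(X)\succeq0\}$$
*is control invariant if and only if $\alpha\alpha'\le\bar u$ on $[0,\infty)$ and $\alpha$ satisfies $\mathrm{CP}_p$. It is control invariant for every $p$ if and only if $\alpha\alpha'\le\bar u$ on $[0,\infty)$ and $\alpha$ is operator monotone.*

*Proof.* In the coordinates $X$ and $P=\dot X+\alpha(X)$, the set $\mathcal C$ is a product of two semidefinite cones, and
$$\dot X=P-\alpha(X),\qquad \dot P=U+D\alpha(X)[P]-(\alpha\alpha')(X).$$
For a unit vector $z\in\ker P$, keeping $z^\top Pz$ nonnegative requires
$$\bar u+z^\top D\alpha(X)[P]z-z^\top(\alpha\alpha')(X)z\ge0.$$
Taking $X=sI$ and $P=0$ gives $\alpha\alpha'\le\bar u$. Replacing $P$ by $\tau P$ and letting $\tau\to\infty$ gives (5).

Conversely, assume both conditions and take $U=\bar uI$. Then $\dot X$ is positive semidefinite on $\ker X$, and $\dot P$ is positive semidefinite on $\ker P$. The smooth vector field thus lies in the tangent cone of $\mathcal C$, and Nagumo's theorem [13, Ch. 4] gives invariance. Solutions exist for all time because $X(t)$ is a polynomial.

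Finally, $\alpha\alpha'\le\bar u$ excludes case (a) of Lemma 1, which proves the last statement. ∎

For $p=1$ the condition $\mathrm{CP}_p$ is void, and $\tanh$ is valid whenever $\bar u\ge1$. For $p=2$, no finite input bound makes it valid.

## VI. Application in Sensor Allocation

### A. Problem

The localization barrier of [2] keeps an information matrix above $\lambda_sI$. Constraints of the form (13) arise in this way when the controlled quantity is the precision of a sensor. Let
$$\Pi=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad J=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
Suppose fixed sensors supply the information $\lambda_sI+\Pi$. One further sensor measures the second coordinate with precision $q\le\rho$, where $\ddot q=u$. The constraint is
$$H(q)=(\Pi+qJ)\oplus(1-q/\rho),\qquad \mathcal S=[0,\rho].$$

### B. Results

Put $T=\alpha_1(1)$ and $\Delta=\alpha_1'(0)+\alpha_1'(1)-2T$. Formula (4), in the eigenbasis of $\Pi$, gives
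$$\big(D\alpha_1(\Pi)[J]\big)_{11}=\Delta/4.\tag{14}$$
For $\tanh$ we have $\Delta=3-(1+\tanh1)^2\approx-0.103$. For $\arctan$ we have $\Delta=(3-\pi)/2<0$. Both therefore violate $\mathrm{CP}_2$.

Take $\alpha_2(s)=cs$ and the state $q=0$, $\dot q=T\rho$, which lies in $\mathcal C$. For every input,
$$(\Psi_3)_{11}=\frac T4(\rho\Delta+2c).$$
With $\alpha_1=\tanh$ and $c=1$, the safety filter is infeasible for all $\rho\ge20$, although information is increasing at this state. With $\alpha_1(s)=s/(1+s)$ and the same $c$, Theorem 1 makes it feasible on all of $\mathcal C$ for every $\rho>0$.

If unbounded feasible sets are allowed, a single constraint defeats every second gain.

**Proposition 1.** *Let $\alpha_1$ be $\tanh$ or $\arctan$, let $\alpha_2$ be any gain, and let*
$$H(q)=\begin{bmatrix}1/2&q_1\\q_1&q_2\end{bmatrix}.$$
*At order two, $H$ is not a HOMCBF with these gains. At order three, $\mathcal C$ is not control invariant.*

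*Proof.* Take $q=(1/2,1/2)$ and $\dot q=(-T/2,\,b)$ with $b\ge0$. Then $H=\Pi$, $\dot H=bJ-\frac T2(2\Pi-I)$, and $\Psi_2=\frac T2I+bJ\succ0$. By (14), for every $\ddot q$,
$$(\Psi_3)_{11}=\frac{b\Delta}4+\frac T4\big(\alpha_1'(0)-\alpha_1'(1)\big)+\alpha_2(T/2).$$
This vanishes at some $b^*>0$ and is negative for $b>b^*$, which proves the first claim.

At order three, take $b=b^*$. For any $\tau\ge0$ we can choose $\ddot q$ so that $\Psi_3=\tau J$, which gives a state in $\mathcal C$. The derivative of $(\Psi_3)_{11}$ does not depend on the input. Its dependence on $\tau$ is through the term
$$\tau\big(D\alpha_1(\Pi)[J]+D\alpha_2(\Psi_2)[J]\big)_{11}=\tau\Delta/4,$$
where we used that $\Psi_2$ is diagonal. For large $\tau$ the derivative is negative, so every trajectory leaves $\mathcal C$. ∎

## VII. Conclusion

For integrator chains under admissible affine constraints, we determined which gains can be completed to a HOMCBF design that needs no verification. Only the gain before the last may be nonlinear, it must be operator monotone, and the least slope of the last gain is explicit. Optimal decay extends this by one order and is already as strong as control invariance allows. At order two, other gains need a worst-case slope that grows at least linearly with the norm of the constraint. Open questions include the exact condition on a nonlinear last gain, the classification for a fixed matrix size with unbounded inputs, and gains that are not spectral.
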